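\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\title{\Large\bf Smoothing the components of a DC function separately:\\ a dimension-free scheme when one of them has few pieces, and lower bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Replacing both components of a difference of convex (DC) functions $g-f$ by Moreau envelopes creates stationary points at places where $g-f$ is far from stationary. We ask at what cost some other separate smoothing of $1$-Lipschitz convex $g,f$ on $\R^n$ can ensure that a gradient of norm at most $\eps/4$ certifies $(\delta,\eps)$-stationarity in Goldstein's sense. We construct a nonlinear smoothing that does so with gradient Lipschitz constant $O(\eps^{-2}\delta^{-1}\log N)$, in every dimension, whenever one component is a maximum of $N$ affine functions. The other component is arbitrary. We give no efficient way to evaluate this smoothing. Conversely, for $\eps$ below an absolute constant, every pair of smoothing rules that satisfies a mild solvability condition needs a constant of order $\delta^{-1}\sqrt{\min\{n,\log N\}}$. This is sharp when both components have $N\ge1/\eps$ pieces, and when both are arbitrary. In the mixed case a gap between $\sqrt{\log N}$ and $\log N$ remains. For arbitrary components the order $\delta^{-1}\sqrt n$ persists even if the rules are chosen, after seeing both components, from any finite list of continuous, convexity-preserving rules of bounded error.
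\end{abstract}

\section{Introduction}
We study smooth approximations of the DC program
\begin{equation}\label{eq:dc}
\inf_{x\in\R^n}\Phi(x)=g(x)-f(x),
\end{equation}
where $g$ and $f$ are convex. Such programs arise in sparse recovery, clustering and resource allocation. Often $f$ is a maximum of finitely many affine or smooth functions; see Pang et al.\ \cite{PRA} and Gotoh et al.\ \cite{GTT}.

Hiriart-Urruty \cite{HU} proposed to regularize \eqref{eq:dc} by taking the Moreau envelope of each component. Themelis et al.\ \cite{THP} and Sun and Sun \cite{SS} analysed gradient descent on the result. Moudafi \cite{M} gave the two envelopes different parameters. Tang and Zhang \cite{TZ}, whose paper is our starting point, also gave them different metrics. They applied an inertial gradient method to
\begin{equation}\label{eq:tz}
\Phi_{\lambda,\mu}(x)=\min_w\Big\{g(w)+\frac{\|w-x\|_{D_1}^2}{2\lambda}\Big\}-\min_w\Big\{f(w)+\frac{\|w-x\|_{D_2}^2}{2\mu}\Big\},
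\end{equation}
with the aim of approximating a stationary point of $\Phi$. Kabgani et al.\ \cite{KZA} recently treated envelopes of higher order.

These constructions treat each component without reference to the other, and their smoothness does not depend on $n$. What they certify is an exact or approximate form of $\partial g(x)\cap\partial f(x)\ne\emptyset$. This condition depends on the decomposition. It can hold where $\Phi$ is linear and nonconstant, and no choice of $\lambda,\mu,D_1,D_2$ repairs that (Example \ref{ex:1}). A notion that depends only on $\Phi$ is the $(\delta,\eps)$-stationarity of Goldstein \cite{Go}. Averaging over a ball of radius $\delta$ acts on each component separately and does certify it (Lin et al.\ \cite{LZJ}), but its gradient has a Lipschitz constant of order $\sqrt n/\delta$. The regularization of Lasry and Lions \cite{LL} certifies it with a constant of order $1/\delta$, but acts on $\Phi$ as a whole.

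So let $S$ and $T$ be any rules that turn convex functions into smooth ones, and put
\begin{equation}\label{eq:psi}
\Psi=Sg-Tf .
\end{equation}
Can the gradients be $\ell$-Lipschitz, with $\ell$ independent of $n$, while $\|\nabla\Psi(x)\|\le\eps/4$ implies that $x$ is $(\delta,\eps)$-stationary for $\Phi$? We show that the answer is governed by the simpler of the two components. For $1$-Lipschitz components, $\eps$ below an absolute constant, and rules that are solvable in the sense of Definition \ref{def:solv}, the least possible value of $\ell\delta$ has the following order.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
Components & Lower bound & Upper bound\\ \hline
one has $N$ affine pieces, one is arbitrary & $\sqrt{\min\{n,\log N\}}$ & $\min\{\sqrt n,\ \eps^{-2}\log N\}$\\
both have $N\ge1/\eps$ affine pieces & $\sqrt{\min\{n,\log N\}}$ & $\sqrt{\min\{n,\log N\}}$\\
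both are arbitrary & $\sqrt n$ & $\sqrt n$\\ \hline
\end{tabular}
\end{center}

The dimension-free bound in the first row (Theorem \ref{th:upper}) comes from a new operator. It is a Gaussian average of a log-sum-exp of affine minorants, maximized over the minorants and their weights. It approximates every Lipschitz convex function with an error independent of $n$, and it is almost additive with respect to polyhedral summands. For small $\delta$ it also handles a maximum of $N$ smooth functions. No convolution has these properties.

The lower bounds (Theorem \ref{th:lower}) allow nonlinear rules and unlimited computation. They need only two terms, both convex and polyhedral. Theorem \ref{th:menu} goes further and lets the rules depend on both components, as tuned matrices $D_1,D_2$ would. For any finite list of continuous, convexity-preserving rules of bounded error, it gives one coercive DC function on which all of them obey the $\sqrt n$ bound.

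The earlier lower bounds that we found restrict the smoothing method. Duchi et al.\ \cite{DBW} treat convolutions. Kornowski and Shamir \cite{KS} obtain $\sqrt n$, up to logarithms, for smoothers of nonconvex Lipschitz functions that make polynomially many local queries. Kornowski \cite{K} proves an exponential query bound for deterministic smoothers. Dimension-free \emph{algorithms} for Goldstein stationarity are known, by Zhang et al.\ \cite{ZLJSJ} and, for DC functions, by Kong and Lewis \cite{KL}. Our results concern which smooth reformulations exist, and do not improve those algorithms.

We borrow several ideas. Log-sum-exp smoothing is classical \cite{N}, and its maximization over the weights appears in rate-distortion theory \cite{B} and in rational inattention \cite{MM}. Averaging over symmetries is used for selections of convex bodies in \cite{PY}. Kalton and Roberts \cite{KR} used expanding graphs to control almost additive set functions, which suggested Lemma \ref{lem:W}. Theorem \ref{th:menu} follows Verbitsky's use of combinatorial lines for two-prover games \cite{V}.

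Section \ref{sec:pre} fixes the definitions and quotes the tools. Section \ref{sec:main} contains the construction, the lower bounds and the consequence for the inertial method. Section \ref{sec:ex} gives two examples.

\section{Some definitions and lemmas}\label{sec:pre}
We write $B(x,r)$ for the closed Euclidean ball, $a_+=\max\{a,0\}$, and $\log$ for the natural logarithm. Let $\C$ be the class of $1$-Lipschitz convex functions on $\R^n$. For $N\ge2$, let $\PP_N(L)$ be the class of maxima of at most $N$ affine functions whose slopes have norm at most $L$. Put $\PP_N=\PP_N(1)$ and
\[
d=\min\{n,\log_2N\}.
\]
We abbreviate the tilted function $g-\langle v,\cdot\rangle$ to $g-v$.

\begin{definition}[Goldstein \cite{Go}]
For a Lipschitz function $\Phi$ with Clarke subdifferential $\partial_C\Phi$, let
\[
\partial_\delta\Phi(x)=\conv\bigcup_{y\in B(x,\delta)}\partial_C\Phi(y).
\]
The point $x$ is \emph{$(\delta,\eps)$-stationary} if $\dist(0,\partial_\delta\Phi(x))\le\eps$. We write $\partial_\infty\Phi$ for the closed convex hull of all gradients of $\Phi$.
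\end{definition}

The set $\partial_\delta\Phi(x)$ is compact. If $\langle\xi,e\rangle\le c$ on it, Lebourg's mean value theorem \cite{Cl} gives
\begin{equation}\label{eq:mv}
\Phi(w+he)-\Phi(w)\le ch\qquad\text{whenever } h\ge0 \text{ and } w,\,w+he\in B(x,\delta).
\end{equation}

\begin{definition}
A \emph{regularization} on a class of convex functions is any map $S$ that assigns a differentiable function $Sg$ to each member $g$. It is \emph{$\ell$-smooth} if every $\nabla Sg$ is $\ell$-Lipschitz. Given $\delta,\eps$ and $\Psi$ as in \eqref{eq:psi}, a point $x$ is \emph{$\eta$-spurious} if $\|\nabla\Psi(x)\|\le\eta$ and $x$ is not $(\delta,\eps)$-stationary for $g-f$.
\end{definition}

The rules $Sg=x_1$, $Tf=0$ have no stationary points at all, so some link between $Sg$ and $g$ is needed.

\begin{definition}\label{def:solv}
A regularization $S$ is \emph{solvable} on $\PP_N$ if for every $g\in\PP_N(1/2)$ and every $x$ there is $v\in B(0,1/2)$ with $\nabla S(g-v)(x)=0$.

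It is \emph{standard} if it is defined on $\bigcup_N\PP_N$, every $Sg$ is convex, $\sup_{g,x}|Sg(x)-g(x)|<\infty$, and for all $N$ and $x$ the vector $\nabla Sg(x)$ depends continuously on the coefficients of the $N$ affine pieces of $g$.
\end{definition}

\begin{lemma}
If every minimizer of $g$ is a stationary point of $Sg$, for all $g\in\PP_N$, then $S$ is solvable. Every standard regularization is solvable.
\end{lemma}
\begin{proof}
In the first case take $v\in\partial g(x)$. In the second, $S(g-v)+\langle v,\cdot\rangle$ is convex and at most $g$ plus a constant, so its gradients lie in $B(0,1/2)$. Apply Brouwer's theorem to the map $v\mapsto v+\nabla S(g-v)(x)$ on this ball.
\end{proof}

The first case covers Moreau envelopes of any order, even when the parameter and the metric depend on $g$ in an arbitrary way. Envelopes in a fixed metric are standard, and so are ball and Gaussian averages.

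Let $Z$ be a standard Gaussian vector in $\R^n$. For $\lambda,\sigma>0$ put
\[
g_\lambda(x)=\min_w\Big\{g(w)+\frac{\|w-x\|^2}{2\lambda}\Big\},\qquad \hat g(x)=\E\,g(x+\sigma Z).
\]

\begin{lemma}[Well-known facts; see \cite{DBW} for (ii) and (iii)]\label{lem:facts}
Let $g\in\C$.

(i) The envelope $g_\lambda$ belongs to $\C$, has the same minimizers as $g$, and has a $1/\lambda$-Lipschitz gradient. Moreover $g-\lambda/2\le g_\lambda\le g$, and $y=\nabla g_\lambda(x)$ satisfies $y\in\partial g(x-\lambda y)$.

(ii) $\nabla\hat g$ is $1/\sigma$-Lipschitz and $0\le\hat g-g\le\sigma\sqrt n$. If $g\in\PP_N$, then $\hat g-g\le\sigma\sqrt{2\log N}$.

(iii) The average of $g$ over balls of radius $r$ has a $\sqrt n/r$-Lipschitz gradient.
\end{lemma}

\begin{lemma}[Margulis, Gabber and Galil; see {\cite[Theorem 8.2]{HLW}}]\label{lem:exp}
There is an absolute integer $D\ge8$ with the following property. For every perfect square $m$ there is a symmetric $m\times m$ matrix $P$ such that $DP$ has nonnegative integer entries, each row of $P$ sums to $1$, and $\|P-J\|\le1/16$ in operator norm. Here all entries of $J$ equal $1/m$.
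\end{lemma}
The cited theorem gives degree $8$ and norm at most $5\sqrt2/8$, and we take a fixed power of that matrix.

\begin{lemma}[Hales and Jewett \cite{HJ}]\label{lem:HJ}
For every finite set $Q$ and every $M$ there is $K$ such that each $M$-colouring of $Q^K$ is constant on some combinatorial line. Such a line is a family of words $\omega(q)$, $q\in Q$, that carry the letter $q$ on a fixed nonempty set of positions and fixed letters elsewhere.
\end{lemma}

Finally, a $1/2$-net of the unit sphere of $\R^k$ gives a maximum $\nu$ of at most $5^k$ linear functions with
\begin{equation}\label{eq:nu}
\tfrac12\|\xi\|\le\nu(\xi)\le\|\xi\|.
\end{equation}

\section{Main results}\label{sec:main}
\subsection{A regularization that is almost additive on polyhedral functions}
Fix $\sigma,\tau>0$. For $g\in\C$ define
\begin{equation}\label{eq:U}
Ug(x)=\sup\ \tau\,\E\log\sum_i\pi_i\exp\frac{a_i(x+\sigma Z)}{\tau}.
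\end{equation}
The supremum runs over all finite families of affine functions $a_i\le g$ and all weights $\pi_i>0$ with sum $1$.

\begin{lemma}\label{lem:U}
The function $Ug$ is convex, its Lipschitz constant is at most that of $g$, and
\[
g\le Ug\le g+\frac{\sigma^2}{2\tau}.
\]
The map $U$ commutes with translations and with tilts.
\end{lemma}
\begin{proof}
The slope of an affine minorant is bounded by the Lipschitz constant of $g$. So each function under the supremum is convex, with at most that Lipschitz constant. A single minorant that is exact at $x$ gives $Ug(x)\ge g(x)$. By Jensen's inequality, each function under the supremum is at most
\[
\tau\log\sum_i\pi_i\exp\Big(\frac{a_i(x)}\tau+\frac{\sigma^2\|\nabla a_i\|^2}{2\tau^2}\Big)\le g(x)+\frac{\sigma^2}{2\tau}.
\]
The last assertion follows from the definition and $\E Z=0$.
\end{proof}

The next lemma is the main property of $U$. It is local, although $\sigma Z$ has norm about $\sigma\sqrt n$.

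\begin{lemma}\label{lem:comp}
Let $g,g',p'\in\C$, $p\in\PP_N$ and $c\in\R$. If $g+p\le g'+p'+c$ on $B(x,4\sigma^2/\tau)$, then
\[
Ug(x)+\hat p(x)\le Ug'(x)+\hat p'(x)+c+\tau\log N .
\]
\end{lemma}
\begin{proof}
Fix a family $(\pi_i,a_i)$ for $g$ and write $p=\max_{j\le N}b_j$. Put $c_{ij}=a_i+b_j$ and
\[
H(z)=\tau\log\sum_{i,j}\frac{\pi_i}{N}\exp\frac{c_{ij}(x+\sigma z)}\tau,\qquad
w_{ij}(z)=\frac{\pi_i}{N}\exp\frac{c_{ij}(x+\sigma z)-H(z)}\tau .
\]
The sum defining $H$ factorizes, so
\begin{equation}\label{eq:H}
H(z)\ge\tau\log\sum_i\pi_i\exp\frac{a_i(x+\sigma z)}\tau+p(x+\sigma z)-\tau\log N .
\end{equation}
The $w_{ij}$ are positive and sum to $1$, and
\[
\nabla w_{ij}=\frac\sigma\tau\,w_{ij}\Big(\nabla c_{ij}-\sum_{k,l}w_{kl}\nabla c_{kl}\Big),\qquad\text{so}\quad \|\nabla w_{ij}\|\le\frac{4\sigma}\tau w_{ij}.
\]
Gaussian integration by parts gives $\E[Zw_{ij}(Z)]=\E\nabla w_{ij}(Z)$. Hence the barycentres
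\[
x_{ij}=x+\sigma\,\frac{\E[Zw_{ij}(Z)]}{\E\,w_{ij}(Z)}
\]
lie in $B(x,4\sigma^2/\tau)$.

Choose affine minorants $a'_{ij}\le g'$ and $b'_{ij}\le p'$ that are exact at $x_{ij}$, and put $c'_{ij}=a'_{ij}+b'_{ij}+c$. The hypothesis gives $c_{ij}(x_{ij})\le c'_{ij}(x_{ij})$. Define $H'$ like $H$, with $c'_{ij}$ in place of $c_{ij}$. Convexity of log-sum-exp gives
\[
H'(z)\ge H(z)+\sum_{i,j}w_{ij}(z)\,(c'_{ij}-c_{ij})(x+\sigma z).
\]
Since $c'_{ij}-c_{ij}$ is affine, the last sum has expectation $\sum_{i,j}\E[w_{ij}]\,(c'_{ij}-c_{ij})(x_{ij})\ge0$. Using $b'_{ij}\le p'$, we conclude that
\[
\E H(Z)\le\E H'(Z)\le Ug'(x)+\hat p'(x)+c .
\]
Combine this with \eqref{eq:H} and take the supremum over $(\pi_i,a_i)$.
\end{proof}

\noindent{\bf ASSUMPTION} Let $\delta>0$, $0<\eps\le1$ and $N\ge2$. One of the following holds, with the indicated number $\Gamma$.

(A1) $g,f\in\C$, and one of them is a maximum of $N$ functions in $\C$ with $\Lambda$-Lipschitz gradients, where $\Lambda\delta\le2^{-14}\eps^4/\log N$. This includes every member of $\PP_N$, with $\Lambda=0$. Here $\Gamma=512\,\eps^{-2}\log N$.

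(A2) $g,f\in\PP_N$. Here $\Gamma=7\sqrt{\log(N/\eps)}$.

(A3) $g,f\in\C$. Here $\Gamma=4\sqrt n$.

\begin{theorem}\label{th:upper}
Let $0<\lambda\le\delta/4$. In each of the cases (A1)--(A3) there is a solvable $1/\lambda$-smooth regularization $S$, chosen independently of $g$ and $f$, with the following properties. The functions $Sg,Sf$ are convex and within $\delta$ of $g,f$ everywhere, and $\Psi=Sg-Sf$ satisfies
\begin{equation}\label{eq:cons}
\dist\big(\nabla\Psi(x),\partial_\delta\Phi(x)\big)\le\frac\eps2+\frac{\lambda\Gamma}{\delta}\,\|\nabla\Psi(x)\|\qquad\text{for all }x .
\end{equation}
In particular, there is no $\eta$-spurious point for $\eta=\frac\eps4\min\{1,\delta/(\lambda\Gamma)\}$.
\end{theorem}
\begin{proof}
We take $Sg=(\tilde g)_\lambda$, where $\tilde g$ is $Ug$, $\hat g$ or a ball average, respectively. In each case $g\mapsto\tilde g$ commutes with tilts, preserves convexity and does not increase Lipschitz constants. If $v\in\partial\tilde g(x)$, then $x$ minimizes $S(g-v)$. So $S$ is solvable.

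Fix $x$ and put $y=\nabla Sg(x)$, $z=\nabla Sf(x)$, $u=x-\lambda y$ and $v=x-\lambda z$. By Lemma \ref{lem:facts} (i),
\begin{equation}\label{eq:uv}
y\in\partial\tilde g(u),\qquad z\in\partial\tilde f(v),\qquad u,v\in B(x,\delta/4),\qquad\|u-v\|=\lambda\|y-z\| .
\end{equation}

{\bf Case (A1).} Take
\[
\sigma=\frac\delta\Gamma,\qquad\alpha=\frac{\eps^2\sigma}{64},\qquad\tau=\frac\alpha{\log N},\qquad h=\frac{\eps\sigma}4 .
\]
Then $4\sigma^2/\tau=\delta/2$ and $h\le\delta/4$. Lemmas \ref{lem:facts} and \ref{lem:U} give $|Sg-g|\le\delta/8$.

Exchanging $g$ and $f$ only changes signs in \eqref{eq:cons}, so assume that $f$ is the maximum of $N$ functions. Let $p\in\PP_N$ be the maximum of their linearizations at $x$. On $B(x,\delta)$ we have $0\le f-p\le\Lambda\delta^2/2\le\alpha$.

Let $e$ be a unit vector and $c=\max\{\langle\xi,e\rangle:\xi\in\partial_\delta\Phi(x)\}$. By \eqref{eq:mv},
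\[
g(w+he)+p(w)\le g(w)+p(w+he)+ch+\alpha\qquad\text{for all }w\in B(u,\delta/2).
\]
Lemma \ref{lem:comp} turns this into
\[
Ug(u+he)-Ug(u)\le\hat p(u+he)-\hat p(u)+ch+2\alpha .
\]
The left side is at least $h\langle y,e\rangle$, and $\nabla\hat p$ is $1/\sigma$-Lipschitz. Therefore
\[
\langle y-\nabla\hat p(u),e\rangle\le c+\frac h{2\sigma}+\frac{2\alpha}h=c+\frac\eps4 .
\]
Since $e$ is arbitrary, $\dist(y-\nabla\hat p(u),\partial_\delta\Phi(x))\le\eps/4$. The same argument with $f,v,z$ in place of $g,u,y$, and so with $\Phi=0$, gives $\|z-\nabla\hat p(v)\|\le\eps/4$. Finally $\|\nabla\hat p(u)-\nabla\hat p(v)\|\le\lambda\|y-z\|/\sigma$ by \eqref{eq:uv}. Adding the three estimates proves \eqref{eq:cons}.

{\bf Case (A2).} Choose $\sigma$ so that $\exp(-\delta^2/(8\sigma^2))=\eps/(8N^2)$. Then $\delta/\sigma\le\Gamma$ and $0\le\hat g-g\le\delta/2$. The space is covered by at most $N^2$ closed convex cells with nonempty interior, on each of which $\Phi$ is affine. A cell that misses $B(u,\delta/2)$ is separated from that ball by a hyperplane. It therefore contains $u+\sigma Z$ with probability at most $\eps/(8N^2)$. The slopes on the other cells belong to $\partial_\delta\Phi(x)$, and all slopes have norm at most $2$. Hence $\dist(\nabla\hat\Phi(u),\partial_\delta\Phi(x))\le\eps/2$. Now $y-z=\nabla\hat\Phi(u)+\nabla\hat f(u)-\nabla\hat f(v)$, and \eqref{eq:cons} follows from \eqref{eq:uv}.

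{\bf Case (A3).} Average over balls of radius $\delta/2$. Then $0\le\tilde g-g\le\delta/2$ and $\nabla\tilde g(u)-\nabla\tilde f(u)\in\partial_\delta\Phi(x)$. Also $\nabla\tilde f$ is $2\sqrt n/\delta$-Lipschitz, and we conclude as before.
\end{proof}

\noindent{\bf Remark 1} (1) Case (A1) is out of reach of convolutions. Suppose that convolution with the law of $X$ has error at most $\delta$ on $\C$. Taking $g=\|\cdot\|$ gives $\E\|X\|\le\delta$, so $\E|\langle e,X\rangle|\le\delta/\sqrt n$ for some unit vector $e$. By Markov's inequality, the derivative along $e$ of the smoothing of $|\langle e,\cdot\rangle|$ changes by at least $1$ on an interval of length $4\delta/\sqrt n$.

(2) Smoothing $\Phi$ as a whole is dimension-free for all $g,f\in\C$. The function
\[
\Psi(x)=\sup_y\inf_z\Big\{\Phi(z)+\frac{\|z-y\|^2}{4\lambda}-\frac{\|y-x\|^2}{2\lambda}\Big\}
\]
has a $1/\lambda$-Lipschitz gradient \cite{LL}. One may restrict to $\|y-x\|\le2\lambda$ and $\|z-y\|\le4\lambda$, so \eqref{eq:mv} gives $\nabla\Psi(x)\in\partial_{7\lambda}\Phi(x)$. The obstruction below is thus caused by the separation of the components.

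\subsection{Lower bounds for arbitrary regularizations}
For a convolution, the lower bound comes from counting: few of the $n$ coordinates of a point in a ball can be large. A nonlinear rule can be compared with itself only on a bounded number of terms before errors accumulate. The next lemma replaces the count over all coordinates by a count over $D$ neighbours.

Let $P$ be as in Lemma \ref{lem:exp}. For $\xi=(\xi_{il})\in\R^{3m}$, where $i\le m$ and $l\le3$, put $u_i(\xi)=\max\{0,\xi_{i1},\xi_{i2},\xi_{i3}\}$.

\begin{lemma}\label{lem:W}
Let $R>0$ and $t=32R/\sqrt m$. There are $W_1,\dots,W_m\in\PP_{2^{8m}}(4)$ on $\R^{3m}$ such that, for $\|\xi\|\le R$ and all $i$,
\begin{equation}\label{eq:W}
W_i(\xi)\ge0,\qquad W_i(\xi)-u_i(\xi)+t\ge8\sum_kP_{ik}W_k(\xi).
\end{equation}
\end{lemma}
\begin{proof}
For $\|\xi\|\le2R$ define vectors in $\R^m$ by $w^0=0$ and $w^{j+1}=u(\xi)+(8Pw^j-t\mathbf 1)_+$, coordinatewise. This sequence is nondecreasing. Suppose that $\|w^j\|\le4R$. Then $8Jw^j\le t\mathbf 1$, so $(8Pw^j-t\mathbf 1)_+\le8|(P-J)w^j|$ coordinatewise. Hence
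\[
\|w^{j+1}\|\le\|\xi\|+\tfrac12\|w^j\|\le4R .
\]
The sequence therefore converges to a fixed point $W(\xi)$ with $0\le W_i(\xi)\le4R$, and this point satisfies \eqref{eq:W}.

By induction on $j$, every solution of $w\ge u(\xi)+(8Pw-t\mathbf 1)_+$ satisfies $w\ge w^j$. So $W_i(\xi)$ is the minimum of $w_i$ over these solutions. They are described by $8m$ linear inequalities $Aw\ge b(\xi)$, where $A$ is fixed and $b$ is affine. By linear programming duality, $W_i(\xi)$ is the maximum of $\langle\pi,b(\xi)\rangle$ over the vertices $\pi$ of $\{\pi\ge0:A^T\pi=e_i\}$. A vertex is determined by its support. Thus on $B(0,2R)$ the function $W_i$ is a maximum of at most $2^{8m}$ affine functions.

Keep those that equal $W_i$ somewhere in $B(0,R)$. Each of them is nonnegative at such a point and at most $4R$ on $B(0,2R)$, so its slope has norm at most $4$. Their maximum agrees with $W_i$ on $B(0,R)$ and is the required function.
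\end{proof}

\begin{lemma}\label{lem:key}
There are absolute constants $c_0,C_0>0$ with the following property. Let $L,\delta>0$ and $\kappa=c_0L$. No map $s:\PP_N(L)\times\R^n\to\R^n$ satisfies all three of the following conditions.

(i) $\dist\big(s(g,x)-s(f,x),\partial_\infty(g-f)\big)\le\kappa$ for all $g,f,x$.

(ii) $\|s(g,x)-s(0,x)\|\le\kappa$ whenever $g$ vanishes on a neighbourhood of $B(x,\delta)$.

(iii) $\|s(g,x)-s(g,x')\|\le\kappa$ whenever $\|x-x'\|\le C_0\delta/\sqrt d$.
\end{lemma}
\begin{proof}
Put $c_0=1/(600D)$ and $C_0=512\sqrt{40D}$, and suppose that $s$ exists. After rescaling the functions and the values of $s$, we may assume $L=6D$ and $\kappa=1/100$. Replace $s(g,x)$ by $s(g,x)-s(0,x)$. The new map is bounded, vanishes for $g=0$, and satisfies (i), (ii), and (iii) with $2\kappa$.

\medskip
{\bf Step 1. Symmetrization.} The maps $\gamma x=Ox+a$, where $O$ is a signed permutation matrix, form a group with an abelian subgroup of finite index. This group has a right-invariant mean on its bounded functions. Let $\bar s(g,x)$ be the mean of $\gamma\mapsto O^{-1}s(g\circ\gamma^{-1},\gamma x)$. Then $\bar s(g\circ\gamma^{-1},\gamma x)=O\bar s(g,x)$. The three conditions pass to $\bar s$, because they are invariant under the group and require certain vectors to lie in closed convex sets. So $\mm(g)=\bar s(g,0)$ satisfies $\mm(0)=0$ and has the following properties.

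(a) If the derivative of $g-f$ along $e$ is at most $c$ almost everywhere, then $\langle\mm(g)-\mm(f),e\rangle\le c+\kappa\|e\|$.

(b) $\|\mm(g)\|\le\kappa$ if $g$ vanishes on a neighbourhood of $B(0,\delta)$.

(c) $\|\mm(g(\cdot+a))-\mm(g)\|\le2\kappa$ if $\|a\|\le C_0\delta/\sqrt d$.

(d) $\mm(g\circ O^{-1})=O\mm(g)$ for every signed permutation matrix $O$.

If $d<10D$, then $C_0\delta/\sqrt d>2\delta$. By (b) and (c), the functions $g=L(x_1)_+$ and $f=L(-x_1)_+$ have $\|\mm(g)\|,\|\mm(f)\|\le3\kappa$. Since $g-f=Lx_1$, (a) gives $L\le7\kappa$, which is false. So assume $d\ge10D$.

\medskip
{\bf Step 2. Coordinates.} Let $m$ be the largest perfect square with $10Dm\le d$. Then $m\ge d/(40D)$. Name $3m+D+1\le n$ of the coordinates $\xi\in\R^{3m}$ and $\zeta_0,\dots,\zeta_D$. Let $e_j$ be the unit vector of $\zeta_j$, and let $\mm_j(g)=\langle\mm(g),e_j\rangle$. Apply Lemma \ref{lem:W} with $R=8\delta$, so that $2t\le C_0\delta/\sqrt d$. Put
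\[
h_{ik}(\zeta,\xi)=\max\{\zeta+W_k(\xi)-t,\ W_i(\xi)\},\qquad \phi_i(\zeta,\xi)=\max\{\zeta,\xi_{i1},\xi_{i2},\xi_{i3}\}.
\]
By (d), the numbers $p_{ik}=\mm_j(h_{ik}(\zeta_j,\xi))$ and $q_i=\mm_j(\phi_i(\zeta_j,\xi))$ do not depend on $j$.

\medskip
{\bf Step 3. Consequences of symmetry.} By (d), $\mm(\phi_i(\zeta_1,\xi))$ has the same component along each of its four variables. Apply (a) with $f=0$ and with $e$ the sum of the four unit vectors. This gives
\begin{equation}\label{eq:q}
q_i\le\tfrac14+\tfrac12\kappa .
\end{equation}
Next, the function $h=h_{ki}(2t-\zeta_1,\xi)$ equals $t-\zeta_1+h_{ik}(\zeta_1,\xi)$. So (a) gives $\mm_1(h)\le p_{ik}-1+\kappa$, while (c) and (d) give $\mm_1(h)\ge-p_{ki}-2\kappa$. Thus $p_{ik}+p_{ki}\ge1-3\kappa$. Since $P$ is symmetric and stochastic, there is an index $i$ with
\begin{equation}\label{eq:p}
\frac1D\sum_{j=1}^Dp_{ik_j}=\sum_kP_{ik}p_{ik}\ge\tfrac12-\tfrac32\kappa .
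\end{equation}
Here the list $k_1,\dots,k_D$ contains each $k$ exactly $DP_{ik}$ times. Fix this $i$.

\medskip
{\bf Step 4. A pointwise inequality.} With $\nu$ as in \eqref{eq:nu}, put
\[
G=\sum_{j=1}^Dh_{ik_j}(\zeta_j,\xi)+(-\zeta_0-2\delta)_+,\qquad
F=\sum_{j=1}^D\phi_i(\zeta_j,\xi)+(\zeta_0+\nu(\xi)-2\delta)_+ .
\]
These functions, and their summands, have slopes of norm at most $6D$ and at most $2^{10Dm}\le N$ pieces. Let $e=De_0+e_1+\dots+e_D$, so that $\|e\|\le2D$. Almost everywhere, the derivative of $G-F$ along $e$ equals
\[
\sum_{j=1}^D\Big[\mathbf 1_{\{\zeta_j>W_i+t-W_{k_j}\}}-\mathbf 1_{\{\zeta_j>\max_l\xi_{il}\}}\Big]-D\,\mathbf 1_{\{\zeta_0<-2\delta\}}-D\,\mathbf 1_{\{\zeta_0+\nu(\xi)>2\delta\}} .
\]
If $\|\xi\|>8\delta$, then $\nu(\xi)>4\delta$. One of the last two indicators is then $1$, and the expression is at most $0$.

If $\|\xi\|\le8\delta$, the $j$-th bracket can be positive only when $W_{k_j}>W_i-u_i+t$. By \eqref{eq:W}, $W_{k_j}$ then exceeds eight times the average of the nonnegative numbers $W_{k_1},\dots,W_{k_D}$. This happens for at most $D/8$ indices $j$.

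So the derivative is at most $D/8$ almost everywhere, and (a) gives
\begin{equation}\label{eq:up}
\langle\mm(G)-\mm(F),e\rangle\le D/8+2D\kappa .
\end{equation}

\medskip
{\bf Step 5. The contradiction.} Each $\zeta_j$ occurs in only one summand of $G$ and one of $F$. Comparing with that summand by (a), we get
\[
\mm_j(G)\ge p_{ik_j}-\kappa,\qquad \mm_j(F)\le q_i+\kappa\qquad(1\le j\le D).
\]
The two summands that contain $\zeta_0$ vanish on $B(0,\sqrt2\,\delta)$. Hence (a) and (b) give $|\mm_0(G)|\le2\kappa$ and $|\mm_0(F)|\le2\kappa$. Together with \eqref{eq:q} and \eqref{eq:p}, this yields
\[
\langle\mm(G)-\mm(F),e\rangle\ge D\big(\tfrac14-8\kappa\big).
\]
Comparison with \eqref{eq:up} gives $\kappa\ge1/80$, whereas $\kappa=1/100$.
\end{proof}

\begin{lemma}\label{lem:two}
Let $0<\eps\le c_0L/2$, $C_1=4C_0/c_0$ and $r=C_1\eps\delta/(L\sqrt d)$. There are no maps $s_1,s_2:\PP_N(L)\times\R^n\to\R^n$ such that, for all $g$ and $f$,
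\begin{equation}\label{eq:two}
\dist\big(s_1(g,x)-s_2(f,x'),\ \partial_\delta(g-f)(x)\big)\le\eps\qquad\text{whenever }\|x-x'\|\le r .
\end{equation}
If $s_1,s_2$ satisfy \eqref{eq:two} with $\partial_\infty(g-f)$ in place of $\partial_\delta(g-f)(x)$, then each of them satisfies (i) and (iii) of Lemma \ref{lem:key}.
\end{lemma}
\begin{proof}
We prove the second assertion first. By symmetry it suffices to treat $s_1$. Taking $f=g$ gives $\|s_1(g,x)-s_2(g,x')\|\le\eps$ for $\|x-x'\|\le r$. This implies (i), because $2\eps\le\kappa$. It also implies $\|s_1(g,x)-s_1(g,x')\|\le2\eps$ for $\|x-x'\|\le r$. Chaining $\lfloor\kappa/(2\eps)\rfloor\ge\kappa/(4\eps)$ such steps gives (iii).

Now assume \eqref{eq:two} itself. If $g$ vanishes near $B(x,\delta)$, then both $s_1(g,x)$ and $s_1(0,x)$ are within $\eps$ of $s_2(0,x)$. So $s_1$ also satisfies (ii), contrary to Lemma \ref{lem:key}.
\end{proof}

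\begin{theorem}\label{th:lower}
There are absolute constants $\eps_0,C>0$ such that the following holds for all $n\ge1$, $N\ge2$, $\delta,\ell>0$ and $0<\eps\le\eps_0$. Let $S,T$ be regularizations on $\PP_N$, at least one of which is $\ell$-smooth, and let $d=\min\{n,\log_2N\}$.

(i) If $\dist(\nabla Sg(x)-\nabla Tf(x),\partial_\delta(g-f)(x))\le\eps$ for all $g,f\in\PP_N$ and all $x$, then $\ell\delta\ge\sqrt d/C$.

(ii) If $S$ and $T$ are solvable, then some pair $g,f\in\PP_N$ has an $\eta$-spurious point with
\[
\eta=C\eps\,\ell\delta/\sqrt d .
\]

(iii) Let $S$ and $T$ be solvable and let $\beta>0$. Suppose that for every $g\in\PP_N$, each stationary point of $Sg$ minimizes $g$ up to an error $\beta$. Then there are $g,f\in\PP_N$, a unit vector $e$ and a point $x$ such that
\[
\Phi(w+he)\ge\Phi(w)+\eps h\quad\text{for all }w\in\R^n,\ h\ge0,\qquad\text{yet}\qquad\|\nabla\Psi(x)\|\le C\eps\,\ell\beta/\sqrt d .
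\]
\end{theorem}
\begin{proof}
Take $\eps_0=c_0/16$.

(i) By symmetry, let $S$ be $\ell$-smooth. Put $s(g,x)=\nabla Sg(x)$ and $L=1$. The hypothesis for the pair $(f,f)$ gives $\|\nabla Sf-\nabla Tf\|\le\eps$. So $s$ satisfies (i) and (ii) of Lemma \ref{lem:key}. It must violate (iii), and hence $\ell C_0\delta/\sqrt d>c_0$.

(ii) By symmetry, let $T$ be $\ell$-smooth. Take $L=1/2$ and $r$ as in Lemma \ref{lem:two}. By solvability, choose $s_1,s_2$ with values in $B(0,1/2)$ such that
\[
\nabla S\big(g-s_1(g,x)\big)(x)=0,\qquad\nabla T\big(f-s_2(f,x')\big)(x')=0 .
\]
Let $\|x-x'\|\le r$, and consider the components $g-s_1(g,x)$ and $f-s_2(f,x')$, which lie in $\PP_N$. For them $\|\nabla\Psi(x)\|\le\ell r$. The point $x$ is $(\delta,\eps)$-stationary for their difference exactly when the inequality in \eqref{eq:two} holds. By Lemma \ref{lem:two} this inequality fails for some $g,x,f,x'$. That gives an $\ell r$-spurious point, and $\ell r=2C_1\eps\ell\delta/\sqrt d$.

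(iii) Define $s_1,s_2,r$ as in (ii), with $\kappa=c_0/2$ and $\delta=\beta/\kappa$. The point $x$ minimizes $g-s_1(g,x)$ up to $\beta$. Hence $s_1(0,x)=0$, and $\|s_1(g,x)\|\le\beta/\delta=\kappa$ if $g$ vanishes on $B(x,\delta)$. So $s_1$ satisfies (ii) of Lemma \ref{lem:key}. By that lemma and Lemma \ref{lem:two}, the version of \eqref{eq:two} with $\partial_\infty$ fails for some $g,x,f,x'$. The tilted components then have $\dist(0,\partial_\infty\Phi)>\eps$, and separation gives $e$. Finally $\|\nabla\Psi\|\le\ell r$ at $x$ if $T$ is $\ell$-smooth, and at $x'$ if $S$ is.
\end{proof}

\noindent{\bf Remark 2} (1) For regularizations on $\C$, take $N=2^n$, so that $d=n$. Theorem \ref{th:upper} with $\lambda=\delta/\Gamma$ and Theorem \ref{th:lower} (ii) give the table in the introduction. The bound depends on the smoother of the two rules, so unequal parameters do not improve it.

(2) The whole trade-off is sharp. Let $\eps\le\eps_0$, $\ell\ge4/\delta$ and $N\ge1/\eps$. Consider solvable, $\ell$-smooth, convexity-preserving rules on $\PP_N$ with error at most $\delta$. The largest $\eta$ at which they can exclude spurious points has order
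\[
\eps\min\{1,\ \ell\delta/\sqrt d\}.
\]
The same holds on $\C$ with $d=n$. The cap $\eta<2\eps$ comes from $g=2\eps x_1$ and $f=0$.

(3) In part (iii), $\Phi$ is uniformly increasing along one direction on the whole space. So the phenomenon is not tied to Goldstein's definition.

\subsection{Choosing the regularization after seeing both components}
Parameters such as $\lambda,\mu,D_1,D_2$ may be tuned to the problem. The rule for $g$ then depends on $f$. No finite amount of such tuning removes the obstruction.

\begin{theorem}\label{th:menu}
There is an absolute constant $C$ such that the following holds for all $n\ge2$, $\delta,\ell>0$ and $0<\eps\le\eps_0$. Let $(S_k,T_k)$, $k=1,\dots,M$, be any finite list of pairs of standard $\ell$-smooth regularizations. Then there are polyhedral $G,F\in\C$, with $G-F$ coercive, such that for every $k$ the function $S_kG-T_kF$ has an $\eta$-spurious point with $\eta=C\eps\ell\delta/\sqrt n$.
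\end{theorem}
\begin{proof}
Write points as $(x,z)\in\R^{n-1}\times\R$. Apply Lemma \ref{lem:two} on $\R^{n-1}$ with $L=1/8$ and $N=2^{n-1}$, so that $r=8C_1\eps\delta/\sqrt{n-1}$. We prove the theorem with $\eta=2\ell r$.

\medskip
{\bf Step 1. A finite set of tests.} A \emph{test} is a quadruple $q=(g,x,f,x')$ with $g,f\in\PP_N(1/8)$ and $\|x-x'\|\le r$. Maps $s_1,s_2$ with values in $B(0,1/4)$ \emph{pass} the test if the inequality in \eqref{eq:two} holds. Passing is a closed condition in a product of compact balls, and no pair of maps passes all tests. By Tychonoff's theorem there is a finite set $Q$ of tests such that no pair passes all tests in $Q$.

Take $K$ from Lemma \ref{lem:HJ}, and number the pairs $(k,j)$ with $k\le M$, $j\le K$ by $\iota=1,\dots,MK$. A word $(q_1,\dots,q_K)\in Q^K$ assigns to the site $\iota=(k,j)$ the data $(g_\iota,x_\iota,f_\iota,x'_\iota)=q_j$.

\medskip
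{\bf Step 2. Placing the tests far apart.} Let $\beta$ bound the errors of all $2M$ rules. Choose constants in the following order.
\begin{itemize}
\item $R>\delta$, with $2\beta/R\le\min\{1/8,\ell r/2\}$.
\item $R_1$, exceeding by $R$ the norms of all points that occur in $Q$.
\item $\Theta>0$, such that every function that occurs in $Q$, tilted by any vector of $B(0,1/4)$, has absolute value at most $\Theta/4$ on $B(0,R_1)$.
\item $Y\ge\max\{4R_1,80\,\Theta MK\}$.
\end{itemize}
Put $A_\iota(z)=\Theta(2\iota z/Y-\iota^2)$. For tilts $v_\iota,w_\iota\in B(0,1/4)$ define
\begin{align*}
G_v(x,z)&=\max\Big\{\max_\iota\big[g_\iota(x)-\langle v_\iota,x\rangle+A_\iota(z)\big],\ \nu(x,z)-\Theta'\Big\},\\
F_w(x,z)&=\max_\iota\big[f_\iota(x)-\langle w_\iota,x\rangle+A_\iota(z)\big],
\end{align*}
where $\nu$ is as in \eqref{eq:nu}. The brackets are $2/5$-Lipschitz. So $G_v,F_w\in\C$, and $G_v-F_w$ is coercive.

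On $\Omega_\iota=\{\|x\|\le R_1,\ |z-\iota Y|\le R_1\}$ and for $\iota'\ne\iota$,
\[
A_\iota(z)-A_{\iota'}(z)=\Theta\Big[(\iota-\iota')^2+2(\iota-\iota')\frac{z-\iota Y}Y\Big]\ge\frac\Theta2 .
\]
Take $\Theta'$ large, independently of the word and the tilts. Then on $\Omega_\iota$ both functions equal their $\iota$-th bracket.

\medskip
{\bf Step 3. Choosing the tilts.} Let $\iota=(k,j)$, $p_\iota=(x_\iota,\iota Y)$ and $p'_\iota=(x'_\iota,\iota Y)$. For a unit vector $e$, convexity and the error bound give
\[
R\,\langle\nabla S_kG_v(p_\iota),e\rangle\le G_v(p_\iota+Re)-G_v(p_\iota)+2\beta .
\]
Since $B(p_\iota,R)\subset\Omega_\iota$, it follows that
\[
\|\nabla_xS_kG_v(p_\iota)+v_\iota\|\le\tfrac14,\qquad|\partial_zS_kG_v(p_\iota)-2\Theta\iota/Y|\le\tfrac12\ell r .
\]
So $v\mapsto\big(v_\iota+\nabla_xS_kG_v(p_\iota)\big)_{\iota=(k,j)}$ is a continuous map of $B(0,1/4)^{MK}$ into itself. Choose a fixed point $v$, as a function of the data $(g_\iota,x_\iota)_\iota$ only. Then $\nabla_xS_kG_v(p_\iota)=0$ at every site. In the same way choose $w$, as a function of $(f_\iota,x'_\iota)_\iota$ only, with $\nabla_xT_kF_w(p'_\iota)=0$ at every site. Since $\|p_\iota-p'_\iota\|\le r$,
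\begin{equation}\label{eq:site}
\|\nabla S_kG_v(p_\iota)-\nabla T_kF_w(p_\iota)\|\le2\ell r\qquad\text{for every }\iota=(k,j).
\end{equation}

\medskip
{\bf Step 4. A combinatorial line.} Suppose that the conclusion fails for the pair $(G_v,F_w)$ of every word. Colour each word by an index $k$ for which $S_kG_v-T_kF_w$ has no $2\ell r$-spurious point. Let $\omega(q)$, $q\in Q$, be a line of a single colour $k$. Let $j$ be one of its variable positions, and put $\iota=(k,j)$.

For the word $\omega(q)$ with $q=(g,x,f,x')$, the tilt $v_\iota$ depends only on $(g,x)$, and $w_\iota$ only on $(f,x')$. Call them $s_1(g,x)$ and $s_2(f,x')$, and extend these maps by zero. By \eqref{eq:site}, $p_\iota$ is $(\delta,\eps)$-stationary for $G_v-F_w$. On $\Omega_\iota$ this difference is $g-f-(v_\iota-w_\iota)$, which does not depend on $z$. Hence $s_1,s_2$ pass the test $q$. This holds for every $q\in Q$, contrary to Step 1.
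\end{proof}

\subsection{Algorithm and approximation analysis}
We now run the inertial iteration of \cite{TZ} on the regularization of Theorem \ref{th:upper}.

\medskip
\noindent{\bf Algorithm 1}

\noindent{\bf Initialization:} Take $S$ from Theorem \ref{th:upper} with $\lambda=\delta/\Gamma$. Choose $\gamma>0$ and $\theta\ge0$ with $\gamma(1+2\theta)<2$, and a point $x_0=x_{-1}$.

\noindent{\bf Iterative Step:} For $k\ge0$ choose $\theta_k\in[0,\theta]$ and compute
\[
w_k=x_k+\theta_k(x_k-x_{k-1}),\quad y_k=\nabla Sg(w_k),\quad z_k=\nabla Sf(w_k),\quad x_{k+1}=x_k-\gamma\lambda(y_k-z_k).
\]
\noindent{\bf Stopping Criterion:} Return $w_k$ if $\|y_k-z_k\|\le\eps/4$.

\begin{theorem}
Suppose that one of (A1)--(A3) holds and that $\Delta=\Phi(x_0)-\inf\Phi<\infty$. Put $c=\gamma(1-\gamma/2-\gamma\theta)$. Then Algorithm 1 returns a $(\delta,\eps)$-stationary point of $\Phi$ at an index
\[
k\le\frac{16\,\Gamma(\Delta+4\delta)}{c\,\delta\eps^2}.
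\]
Under (A1) this bound does not depend on $n$.
\end{theorem}
\begin{proof}
The returned point is $(\delta,\eps)$-stationary by \eqref{eq:cons}. The function $\Psi$ is a difference of two convex functions with $1/\lambda$-Lipschitz gradients, so $\nabla\Psi$ is $1/\lambda$-Lipschitz. With $d_k=\|x_k-x_{k-1}\|$, the descent lemma gives
\[
\Psi(x_{k+1})\le\Psi(x_k)-\frac1\lambda\Big(\frac1\gamma-\frac12\Big)d_{k+1}^2+\frac\theta\lambda\,d_kd_{k+1}.
\]
Hence $E_k=\Psi(x_k)+\theta d_k^2/(2\lambda)$ satisfies $E_{k+1}\le E_k-c\lambda\|y_k-z_k\|^2$. Since $|\Psi-\Phi|\le2\delta$, the total decrease is at most $\Delta+4\delta$. Each step that does not stop decreases $E_k$ by more than $c\lambda\eps^2/16$.
\end{proof}

\noindent{\bf Remark 3} This theorem counts exact gradients of $Sg$ and $Sf$. It says nothing about the cost of computing them, and we have no efficient method for the supremum in \eqref{eq:U}.

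\section{Examples}\label{sec:ex}
\begin{example}\label{ex:1}
For $R>\delta$ let
\[
f(x)=\tfrac14|x_1|,\qquad g(x)=\tfrac14|x_1|+\tfrac18x_1+\tfrac14(\|x\|-R)_+ .
\]
Then $\Phi$ is coercive and equals $x_1/8$ on $B(0,R)$. The origin minimizes both components. So the function \eqref{eq:tz} has gradient zero there for every $\lambda,\mu,D_1,D_2$, and a gradient method started at the origin does not move. This holds however large $R$ is.

On the other hand, (A1) holds with $N=2$. Take $\eps=1/8$ and $\lambda=\delta/\Gamma$. Then \eqref{eq:cons} gives $\|\nabla\Psi(x)\|\ge1/32$ whenever $\|x\|<R-\delta$. Neither this bound nor the smoothness of $\Psi$ depends on $n$.
\end{example}

\begin{example}
In the DC formulation of sparsity constraints \cite{GTT}, $f$ is a multiple of the sum of the $k$ largest values $|x_i|$. It is a maximum of at most $(2n)^k$ linear functions. Scale both components to be $1$-Lipschitz. Whatever the convex component $g$ is, Theorem \ref{th:upper} excludes $(\eps/4)$-spurious points with $\ell\delta=O(\eps^{-2}k\log(2n))$. For fixed $k$ and $\eps$ this is logarithmic in $n$, while ball averaging needs order $\sqrt n$.
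\end{example}

\section{Conclusion}
For Lipschitz components, separate smoothing can certify Goldstein stationarity with dimension-free constants as soon as one component has a bounded number of affine pieces. Without such structure and for small $\eps$, every pair of solvable rules pays a factor of order $\sqrt n$. Choosing the rules from a finite list of standard ones does not help.

Several points remain open. When only one component has $N$ pieces, our bounds differ by the factor $\eps^{-2}\sqrt{\log N}$. The absolute constants in the lower bounds are very poor. We also do not know whether solvability in Theorem \ref{th:lower} (ii) can be replaced by uniform approximation alone.

\end{document}
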